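# A Sharp Lower Bound for the Peak of a Neighbourhood Correlation Ratio Curve

Claude

*Autonomous unpublished manuscript*

**Abstract**

The neighbourhood correlation ratio $\eta_h^2(t)$ of Doksum and Froda measures how well $X$ explains $Y$ on $[t-h,t+h]$. It is calibrated to equal Pearson's $\eta^2$ in homoscedastic linear models. We determine how far the whole curve can fall below $\eta^2$ when the regression is arbitrary. Suppose that $X$ and $Y$ have finite variances, that the density of $X$ is positive on an interval and zero elsewhere, and that the residual variance is a positive constant. Then $\sup_t\eta_h^2(t)\ge\eta^2/(2-\eta^2)$ for every $h$. On the odds scale this is a loss of a factor 2, and smooth examples show that the factor cannot be reduced. If the residual variance is at most $\Lambda$ times its mean, the exact factor is $2\Lambda$.

The examples extend to every kernel which is continuous on a compact interval, positive in its interior and zero outside it. With such a kernel all local least squares slopes can be negative while the global correlation is close to 1. For positive, log-concave, self-decomposable kernels satisfying a derivative bound, with centres ranging over the whole line, the factor 2 is replaced by 1 and the reversal is impossible.

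Key words: local R-squared, nonparametric correlation, variance inequality, Simpson's paradox, self-decomposable kernel.

## 1. Introduction.

When the regression $\mu(x)=\mathbb E(Y|X=x)$ is nonlinear, the explanatory power of the covariate $X$ is commonly summarized by the *correlation ratio*

$$\eta^2=\frac{\operatorname{Var}\mu(X)}{\operatorname{Var}\mu(X)+\mathbb E\,\sigma^2(X)},\qquad \sigma^2(x)=\operatorname{Var}(Y|X=x). \tag{1.1}$$

Its estimation is treated by Doksum and Samarov, 1995. Local measures of dependence replace the single number by a curve (see Tjøstheim, Otneim and Støve, 2022, for a survey). Bjerve and Doksum, 1993, built such a curve from the derivative $\mu'$. Doksum and Froda, 1994, avoided derivatives: they restricted $X$ to $N_h(t)=[t-h,t+h]$ and corrected the resulting correlation ratio for the restriction of range. Their curve $\eta_h^2(t)$ is identically equal to $\eta^2$ in homoscedastic linear models, and it tends to $\eta^2$ as $h\to\infty$.

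These facts do not relate the curve to $\eta^2$ in the situation for which it was designed, a nonlinear regression and a fixed $h$. Can $X$ explain much of $Y$ globally, and little of it in every neighbourhood? In this paper we give the exact answer. For homoscedastic models with finite variances and a design density which is positive on an interval and zero elsewhere,

$$\sup_t\eta_h^2(t)\ \ge\ \frac{\eta^2}{2-\eta^2}, \tag{1.2}$$

and the right side cannot be increased at any value of $\eta^2$ in $(0,1)$. For example, a curve which never exceeds $1/3$ implies $\eta^2\le1/2$, and it is compatible with values arbitrarily close to $1/2$. The bound requires no smoothness, and it does not depend on how small the design density becomes.

The closest earlier results known to us correspond to $h=0$. The inequalities of Chernoff, 1981, and Cacoullos, 1982, bound $\operatorname{Var}\mu(X)$ by weighted integrals of $(\mu')^2$ (more recently, see Saumard, 2019). They refine the elementary bound $\operatorname{Var}\mu(X)\le\sup(\mu')^2\operatorname{Var}X$, by which the supremum of the Bjerve–Doksum curve is at least $\eta^2$ in smooth homoscedastic models. They do not apply when $h>0$, because variances over neighbourhoods give no control of $\mu'$. In fact the best constant jumps from 1 to 2 as soon as $h$ is positive. Huang, 2026, gives sharp bounds for a different change of scale, the aggregation of a correlation coefficient over a fixed partition. We know of no earlier design-free bound for sliding neighbourhoods.

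We study also whether a smooth weight function removes the loss. The usual compactly supported kernels do not, and they admit a sliding version of the paradox of Simpson, 1951. The normal, Laplace and logistic kernels remove both defects. That the shape of a kernel can decide a qualitative property is familiar from scale space theory (Chaudhuri and Marron, 2000) and from the preservation of monotonicity by log-concave kernels (Pinelis, 2020). The additional property used here is self-decomposability.

Section 2 gives the notation, Section 3 the lower bound, and Section 4 the examples. Self-decomposable kernels are treated in Section 5. The proofs are in the *Appendix*.

## 2. Calibration as a Ratio of Variances.

We work under the following conditions.

**Assumptions.**

1) $X$ has a density $f$ which is positive almost everywhere on a closed interval $S$, possibly unbounded, and zero outside $S$;
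2) $\mathbb EX^2$ and $\mathbb EY^2$ are finite;
3) $0<\sigma^2(x)\le\Lambda\,\mathbb E\,\sigma^2(X)$ on $S$, where $\Lambda\ge1$.

Homoscedastic models have $\Lambda=1$. Let $\sigma_X^2=\operatorname{Var}X$.

Given a bounded kernel $K\ge0$, write $\mathbb E_t$, $\operatorname{Var}_t$ and $\operatorname{Cov}_t$ for moments under the density proportional to $K((x-t)/h)f(x)$. They are defined whenever this function has a positive integral. Let

$$\eta_h^2(t)=\frac{\operatorname{Var}_t\mu(X)}{\operatorname{Var}_t\mu(X)+\tau_h^2(t)\,\mathbb E_t\sigma^2(X)},\qquad \tau_h^2(t)=\frac{\operatorname{Var}_tX}{\sigma_X^2}. \tag{2.1}$$

When $K$ is the indicator of $[-1,1]$, which we call the *interval kernel*, this is formula (3.1) of Doksum and Froda, 1994. For every $K$ it equals $\eta^2$ in homoscedastic linear models.

It is convenient to use the odds $\theta=\eta^2/(1-\eta^2)$ and $\theta_h(t)=\eta_h^2(t)/(1-\eta_h^2(t))$. For a nondegenerate interval $J\subset S$, and for a centre $t$, define

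$$\kappa(J)=\frac{\operatorname{Var}(\mu(X)|X\in J)}{\operatorname{Var}(X|X\in J)},\qquad \kappa_t=\frac{\operatorname{Var}_t\mu(X)}{\operatorname{Var}_tX}.$$

Then

$$\theta=\frac{\sigma_X^2\,\kappa(S)}{\mathbb E\,\sigma^2(X)},\qquad \theta_h(t)=\frac{\sigma_X^2\,\kappa_t}{\mathbb E_t\sigma^2(X)}. \tag{2.2}$$

Thus the problem is to compare $\kappa(S)$ with $\sup_t\kappa_t$. We also compare the *global slope* $\operatorname{Cov}(X,Y)/\sigma_X^2$ with the *local slopes* $\operatorname{Cov}_t(X,\mu(X))/\operatorname{Var}_tX$.

## 3. A Lower Bound for Interval Neighbourhoods.

If $S$ is cut into intervals of length $2h$, the local ratios control the variation of $\mu$ within the pieces. The variation between pieces has to be recovered from overlapping neighbourhoods, and the overlaps may carry almost no probability. We avoid estimating them by studying an interval on which $\kappa$ is largest.

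Assumptions 1) and 2) are in force throughout this section. For an interval $J\subset S$ let

$$P_J=Pr(X\in J),\qquad m_J=\mathbb E(X|X\in J),\qquad y_J=\mathbb E(\mu(X)|X\in J),$$

$$V(J)=\int_J(x-m_J)^2f\,dx,\qquad D(J)=V(J)-\int_J(\mu-y_J)^2f\,dx=V(J)\,[1-\kappa(J)].$$

The first lemma limits the change in the mean response when an interval is extended to one with a maximal ratio. The maximum is normalized to 1.

**Lemma 3.1.** *Let $a<c<d$ be points of $S$, and put $L=[a,c]$, $I=[a,d]$. If $\kappa([a,v])\le\kappa(I)=1$ for all $v\in[c,d]$, then*

$$\frac{(y_I-y_L)^2}{m_I-m_L}\le m_I-m_L+\frac{D(L)}{P_L(c-m_L)}. \tag{3.1}$$

Applying this at both ends gives a relation among two overlapping intervals, their union and their intersection.

**Lemma 3.2.** *Let $a<b<c<d$ be points of $S$, and put $I=[a,d]$, $L=[a,c]$, $R=[b,d]$, $M=[b,c]$. Suppose that $\kappa(J)\le\kappa(I)=1$ for every interval $J\subset I$ which contains $L$ or $R$. Then*

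$$\frac{c-m_M}{c-m_L}\,D(L)+\frac{m_M-b}{m_R-b}\,D(R)\le D(M), \tag{3.2}$$

*and*

$$\kappa(I)+\kappa(M)\le\kappa(L)+\kappa(R). \tag{3.3}$$

Among intervals of length at least $2h$, inequality (3.2) forces a shortest maximizer of $\kappa$ to be the union of two neighbourhoods. Inequality (3.3) then bounds its ratio.

**Proposition 3.3.** *For every interval $I\subset S$ of length at least $2h$,*

$$\kappa(I)\le2\sup\{\kappa(N):\ N\subset I\text{ is an interval of length }2h\}. \tag{3.4}$$

If $S$ is shorter than $2h$, the neighbourhood centred at its midpoint contains it, and there $\kappa_t=\kappa(S)$. Otherwise we take $I=S$ in (3.4). In both cases (2.2) and Assumption 3) give the main result.

**Proposition 3.4.** *Under Assumptions 1)–3), for the interval kernel and every $h>0$,*

$$\sup_{t\in S}\theta_h(t)\ge\frac{\theta}{2\Lambda},\qquad\text{that is,}\qquad \sup_{t\in S}\eta_h^2(t)\ge\frac{\eta^2}{\eta^2+2\Lambda(1-\eta^2)}. \tag{3.5}$$

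**Remark 3.1.** Proposition 3.3 also compares two neighbourhood lengths. In a homoscedastic model, if $h'>h$ and $N_{h'}(t)\subset S$, then
$$\theta_{h'}(t)\le2\sup_{|u-t|\le h'-h}\theta_h(u).$$
The proof of Proposition 3.3 is unchanged if intervals are measured by probability instead of length. Hence (3.5) also holds for the fixed probability intervals in Property 11 of Doksum and Froda, 1994.

**Remark 3.2.** Assumption 1) cannot be dropped. If the design has a gap longer than $2h$, and $\mu$ takes a different constant value on each side, then $\eta_h^2\equiv0$ while $\eta^2>0$.

There is also no universal factor in the opposite direction. Take $X\sim\mathcal U[0,1]$, constant residual variance and $\mu(x)=\sin(\pi x/h)$, with $1/(2h)$ an integer. Then $\theta_h(t)=\theta/(4h^2)$ on $[h,1-h]$.

## 4. Examples Which Approach the Bound.

We first describe the idea in a limiting case, with $h=1$.

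**Example 4.1.** Put almost all the probability in two narrow blocks just outside $[-1,1]$. Let $\mu=-\sqrt2$ on the left block and $\mu=\sqrt2$ on the right one, so that $\kappa(S)$ is close to 2. Add two equal, very light masses just inside $-1$ and $1$, and let $\mu=0$ at both.

No neighbourhood sees both blocks. A neighbourhood which contains a substantial part of one block has $\kappa_t$ near 0. One which contains only the inner edge of a block also contains both light masses. The mean squared distance from that edge to the light masses is $(0^2+2^2)/2=2$ in $X$, and it is also 2 in $\mu$. A variance is half the mean squared distance between independent copies, so in the limit no local ratio exceeds 1.

The next result turns this idea into a smooth model. It covers the interval, triangular, Epanechnikov and tricube kernels, and the normal kernel truncated at any point.

**Proposition 4.1.** *Let $K$ be continuous on $[-1,1]$, positive on $(-1,1)$ and zero outside $[-1,1]$. Fix $h,\lambda,\varepsilon>0$, $\Lambda\ge1$ and $\eta_0^2\in(0,1)$. There is a model*

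$$Y=\mu(X)+\sigma(X)\epsilon,\qquad \epsilon\sim\mathcal N(0,1),\quad X\text{ and }\epsilon\text{ independent},$$

*which satisfies Assumptions 1)–3) and has the following properties:*

*a) $S$ is compact, $f$, $\sigma$ and $\mu$ are infinitely differentiable on $S$, $f$ is positive on $S$, and $\mu$ is nondecreasing;*

*b) $\eta^2=\eta_0^2$ and $|\sigma_X/h-\lambda|<\varepsilon$;*

*c) $\theta_h(t)\le(1+\varepsilon)\,\theta/(2\Lambda)$ at every real $t$ where $\theta_h(t)$ is defined.*

Thus (3.5) is sharp for every $\eta^2\in(0,1)$ and every $\Lambda$. It cannot be improved by assuming a smooth or monotone regression, or normal errors. Nor does it help to follow the rule $h\le\sigma_X$ suggested by Doksum and Froda, or any other rule which confines $h/\sigma_X$ to a nondegenerate interval.

Subtracting a linear function from the regression produces a reversal of sign.

**Proposition 4.2.** *Let $K$, $h$, $\lambda$ and $\varepsilon$ be as in Proposition 4.1. There is a homoscedastic model with a smooth regression, a smooth positive density on a compact interval, and $|\sigma_X/h-\lambda|<\varepsilon$, in which every local slope is at most $-1$, the global slope is at least $1$, and $\operatorname{Corr}(X,Y)>1-\varepsilon$.*

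Reversals between separated groups are classical. Here the design has no gap, and the negative slopes include those of all neighbourhoods lying between the blocks.

## 5. Self-Decomposable Kernels.

We now give a class of kernels for which neither phenomenon occurs.

**Assumptions.**

4) $K$ is a positive, log-concave probability density on the real line, and $(1+|z|)|K'(z)|$ is essentially bounded;
5) $K$ is *self-decomposable*: if $Z$ has density $K$, then for each $c\in(0,1)$ there is a variable $Z_c$, independent of $Z$, such that $cZ+Z_c$ has density $K$ (see Sato, 1999).

The normal, Laplace and logistic densities satisfy 4). Condition 5) is immediate for the normal law. For the Laplace law it follows from the identity
$$\frac{1+c^2\omega^2}{1+\omega^2}=c^2+\frac{1-c^2}{1+\omega^2},$$
whose right side is a characteristic function. The logistic law has characteristic function $\prod_{k\ge1}(1+\omega^2/k^2)^{-1}$, so it is a convolution of Laplace laws and inherits 5).

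Self-decomposability enters through a maximum principle. For an integrable function $w$ and a Lipschitz function $\psi$, write

$$\langle w,\psi\rangle=\int\frac{\psi(x)-\psi(0)}{x}\,w(x)\,dx.$$

**Lemma 5.1.** *Let $K$ satisfy Assumptions 4) and 5), and let $w$ be integrable with $\int w>0$. There is a real $t$ such that $\langle w,\psi\rangle\ge0$ for all the functions $\psi(x)=(x-m)K(x-t)$, $m\in\mathbb R$.*

This controls slopes directly. To pass from slopes to variances we use the monotone likelihood ratio property of log-concave kernels, in the manner of the sign change arguments of total positivity (Karlin, 1968).

**Proposition 5.2.** *Under Assumptions 1), 2), 4) and 5), for every $h>0$:*

*a) the global slope lies between the infimum and the supremum of the local slopes over $t\in\mathbb R$;*

*b) $\kappa(S)\le\sup_{t\in\mathbb R}\kappa_t$.*

*If Assumption 3) also holds, then $\sup_{t\in\mathbb R}\theta_h(t)\ge\theta/\Lambda$. In particular, $\sup_{t\in\mathbb R}\eta_h^2(t)\ge\eta^2$ in homoscedastic models.*

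Linear models give equality in b). For the normal kernel, b) also follows from the familiar identity $d\,\mathbb E_t\mu(X)/dt=h^{-2}\operatorname{Cov}_t(X,\mu(X))$, which is not available for the other kernels.

**Remark 5.1.** Our constants are worst cases over designs. The densities in Section 4 are very uneven, and a particular design may have a smaller constant. For the kernels of Section 4 other than the interval kernel, we have shown only that the factor is at least $2\Lambda$. We do not claim that Assumptions 4) and 5) are necessary for Proposition 5.2.

## 6. Appendix.

We first prove the results of Section 3.

**Proof of Lemma 3.1.** Write $P$, $m$, $y$ and $D$ for the quantities attached to $[a,v]$. They are absolutely continuous functions of $v\in[c,d]$, and almost everywhere

$$m'=\frac{(v-m)f}{P},\qquad y'=\frac{(\mu-y)f}{P},\qquad D'=\left[(v-m)^2-(\mu-y)^2\right]f,$$

where $f$ and $\mu$ are evaluated at $v$. Let $U(v)=P\cdot(v-m)=\int_a^v(v-x)f(x)\,dx$. Then $U>0$ and $U'=P$.

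Since $(y')^2=m'\cdot(\mu-y)^2f/U$, the Cauchy–Schwarz inequality gives

$$\frac{(y_I-y_L)^2}{m_I-m_L}\le\int_c^d\frac{(\mu-y)^2f}{U}\,dv=\int_c^d\left(m'-\frac{D'}{U}\right)dv.$$

By hypothesis $D\ge0$ on $[c,d]$, and $D=0$ at $v=d$. Integration by parts yields

$$-\int_c^d\frac{D'}{U}\,dv=\frac{D(L)}{U(c)}-\int_c^d\frac{DP}{U^2}\,dv\le\frac{D(L)}{P_L(c-m_L)}.\qquad\square$$

**Proof of Lemma 3.2.** Translate $X$ and $\mu$ so that $m_I=y_I=0$. Then $m_L<0<m_R$ and $m_L<m_M<m_R$. Because $1_L+1_R=1_I+1_M$,

$$P_Mm_M=P_Lm_L+P_Rm_R,\qquad P_My_M=P_Ly_L+P_Ry_R.$$

For the same reason the uncentred second moments cancel in $D(L)+D(R)-D(M)-D(I)$. As $D(I)=0$, we obtain

$$D(L)+D(R)-D(M)=Q(y_L,y_R)-Q(m_L,m_R), \tag{6.1}$$

where $Q(u,v)=P_Lu^2+P_Rv^2-(P_Lu+P_Rv)^2/P_M$.

Write $y_L=\alpha m_L$ and $y_R=\beta m_R$. The coefficient of $\alpha\beta$ in $Q(y_L,y_R)$ is $-2P_LP_Rm_Lm_R/P_M$, which is positive. Hence $2\alpha\beta\le\alpha^2+\beta^2$ gives

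$$Q(y_L,y_R)\le\alpha^2P_L|m_L|(m_M-m_L)+\beta^2P_Rm_R(m_R-m_M).$$

At $\alpha=\beta=1$ the right side equals $Q(m_L,m_R)$. Lemma 3.1 and its mirror image state that

$$(\alpha^2-1)P_L|m_L|\le\frac{D(L)}{c-m_L},\qquad(\beta^2-1)P_Rm_R\le\frac{D(R)}{m_R-b}.$$

Substituting in (6.1), we find

$$D(L)+D(R)-D(M)\le\frac{m_M-m_L}{c-m_L}D(L)+\frac{m_R-m_M}{m_R-b}D(R),$$

which is (3.2).

Next, $(x-b)(c-x)\ge0$ on $M$, and integration gives the inequality of Bhatia and Davis, 2000:

$$V(M)\le P_M(m_M-b)(c-m_M). \tag{6.2}$$

Let $A=[a,b]$. In the ANOVA decomposition of $V(L)$ over $A$ and $M$, the between-groups term is

$$\frac{P_AP_M}{P_L}(m_M-m_A)^2=P_M(m_M-m_A)(m_M-m_L).$$

Since $m_A\le b$, (6.2) implies

$$V(L)\ge V(M)+V(M)\frac{m_M-m_L}{c-m_M}=V(M)\frac{c-m_L}{c-m_M}.$$

So the coefficient of $D(L)$ in (3.2) is at least $V(M)/V(L)$. By symmetry, that of $D(R)$ is at least $V(M)/V(R)$. Both $D(L)$ and $D(R)$ are nonnegative, and division by $V(M)$ gives

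$$[1-\kappa(L)]+[1-\kappa(R)]\le1-\kappa(M).$$

This is (3.3). $\square$

**Proof of Proposition 3.3.** Call the given interval $I_0$. By exhaustion we may assume that it is compact. Let $k$ be the supremum in (3.4).

The closed subintervals of $I_0$ of length at least $2h$ form a compact family, on which $\kappa$ is continuous. If its maximum is 0 there is nothing to prove. Otherwise rescale $\mu$ so that the maximum is 1. It suffices to show that $1\le2k$. Let $I=[a,d]$ be a shortest maximizer.

If $d-a=2h$, then $k=1$.

If $2h<d-a<4h$, apply Lemma 3.2 with $b=d-2h$ and $c=a+2h$. Both $L$ and $R$ have length $2h$, so (3.3) gives $1\le2k$.

Finally, suppose that $d-a\ge4h$. Let $c=a+2h$ and take any $b\in(a,c)$. Both $L$ and $R$ have length at least $2h$, so Lemma 3.2 applies. From (3.2), (6.2), $D(R)\ge0$ and $D(M)\le V(M)$ we get

$$0\le D(L)\le P_M(m_M-b)(c-m_L).$$

Let $b\uparrow c$. The interval $L$ stays fixed and the right side tends to 0. Thus $\kappa(L)=1$, and $L$ is a shorter maximizer than $I$. This contradiction excludes the last case. $\square$

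We turn to the examples of Section 4.

**Proof of Proposition 4.1.** By a change of scale we may take $h=1$. Choose an integer $n>\lambda$ and a variable $\xi$ on $\{0,\dots,n\}$, with positive probabilities $\pi_0,\dots,\pi_n$, such that $\operatorname{Var}(2\xi)=\lambda^2$. Fix $\delta\in(0,1)$ and put

$$T=2+2\delta,\qquad a=1-\delta,\qquad \beta=\sqrt2\,a,\qquad B_j=[\,jT+1,\ (j+1)T-1\,].$$

The blocks $B_j$ have length $2\delta$. They are separated by gaps of length 2, centred at the multiples of $T$. Let $S=[1,(n+1)T-1]$.

*The regression.* Choose a smooth nondecreasing $\mu$ such that $\mu=0$ on $[-a,a]$, $\mu=\beta$ on $B_0$, and $\mu(x+T)=\mu(x)+2\beta$. Then $\mu$ is constant on each block, and $\mu(\pm1)=\pm\beta$. For laws $F$ and $G$ on a fixed compact interval define

$$\Delta(F,G)=\frac12\iint\left\{(x-x')^2-[\mu(x)-\mu(x')]^2\right\}F(dx)\,G(dx').$$

This form is bilinear and weakly continuous, and $\Delta(F,F)=\operatorname{Var}_FX-\operatorname{Var}_F\mu(X)$. Write $\Delta(x,G)$ when $F$ is the point mass at $x$. If $G^*$ puts mass $1/2$ at each of $\pm a$, then

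$$\Delta(G^*,G^*)=a^2>0,\qquad \Delta(\pm1,G^*)=\frac{1+a^2-\beta^2}{2}=\frac{1-a^2}{2}>0. \tag{6.3}$$

*The design.* For a smooth, positive, $T$-periodic function $g$, let $G_t$ be the law with density proportional to $K(x-t)g(x)$. On one period, take $g$ to be a small constant plus narrow bumps of masses $1/K(\pm a)$ at $\pm a$. Then $G_0$ is as close to $G^*$ as we wish. Fix $g$ so that the three quantities in (6.3) remain positive with $G_0$ in place of $G^*$.

By continuity there is a $t_0\in(0,\delta)$ such that

$$\Delta(G_t,G_t)>0\ \text{ and }\ \Delta(x,G_t)>0\qquad\text{for }|t|\le t_0,\quad 1\le|x|\le1+t_0. \tag{6.4}$$

Let $\phi$ be a smooth probability density which is positive exactly on the interior of $B_0$. For $p\ge0$, let $f_p$ be the density on $S$ proportional to

$$\sum_{j=0}^n\pi_j\,\phi(x-jT)+p\,g(x).$$

We shall take $f=f_p$ with $p>0$ small.

*The residual variance.* Choose a smooth $T$-periodic function $\sigma^2$ with values in $[1,\Lambda]$, equal to $\Lambda$ on a neighbourhood of $[-1,1]$, and such that $\int\sigma^2\phi<1+\delta$. Reduce $t_0$ so that $\sigma^2=\Lambda$ on $[-1-t_0,1+t_0]$. Assumption 3) holds because $\mathbb E\,\sigma^2(X)\ge1$.

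*The local ratios.* These are defined for $0<t<(n+1)T$. There are three cases.

(i) If $t\le t_0$ or $t\ge(n+1)T-t_0$, the neighbourhood meets $S$ only within one block. Hence $\kappa_t=0$.

(ii) Let $|t-jT|\le t_0$ with $1\le j\le n$. After translation by $jT$, the local law is a mixture of $G_{t-jT}$ and a law $F$ carried by just one of the intervals $[1,1+t_0]$ and $[-1-t_0,-1]$. Since $\mu$ is constant on that interval, $\Delta(F,F)\ge0$. By (6.4) and bilinearity, $\kappa_t\le1$ whatever the mixing weights. In this case $\mathbb E_t\sigma^2(X)=\Lambda$.

(iii) Let $t\in[jT+t_0,(j+1)T-t_0]$ with $0\le j\le n$. The open neighbourhood meets the interior of $B_j$ and no other block. At $p=0$ the local law is therefore defined, with $\operatorname{Var}_tX>0$ and $\operatorname{Var}_t\mu(X)=0$. The local moments are continuous in $(t,p)$, and these centres form a compact set. Thus $\kappa_t\to0$ uniformly as $p\to0$.

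For all sufficiently small $p>0$ we conclude from (2.2) that

$$\kappa_t\le1\quad\text{and}\quad\theta_h(t)\le\sigma_X^2/\Lambda\qquad\text{for all }t. \tag{6.5}$$

*The global ratio.* Under $f_0$ we can write $X=T\xi+X_0$, where $X_0$ has density $\phi$ and is independent of $\xi$. Here $\operatorname{Var}X_0\le\delta^2$ and $\mu(X)=\beta+2\beta\xi$. The global moments are continuous in $p$. Letting $\delta\to0$, with $p=p(\delta)>0$ small enough, we therefore retain (6.5) and obtain

$$\sigma_X^2\to\lambda^2,\qquad \operatorname{Var}\left[\mu(X)-\sqrt2X\right]\to0,\qquad \mathbb E\,\sigma^2(X)\to1. \tag{6.6}$$

Hence $\theta/\sigma_X^2\to2$. For small $\delta$ this gives c) and the second part of b). Multiplying $\sigma$ by a constant preserves both Assumption 3) and the ratios $\theta_h(t)/\theta$, and allows us to arrange $\eta^2=\eta_0^2$. $\square$

**Proof of Proposition 4.2.** Slopes are unchanged when $X$ and $Y$ are rescaled by the same factor, so again take $h=1$. Use the preceding construction with $\Lambda=1$, and replace the regression by $\tilde\mu(x)=5\mu(x)-6x$.

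By the Cauchy–Schwarz inequality and (6.5), each local slope of $\mu$ is at most $\sqrt{\kappa_t}\le1$. Each local slope of $\tilde\mu$ is thus at most $-1$. By (6.6), the global slope of $\tilde\mu$ tends to $5\sqrt2-6>1$, and $\operatorname{Corr}(X,\tilde\mu(X))\to1$. Take $\delta$ small, and then take the constant residual variance small. $\square$

It remains to prove the results of Section 5.

**Proof of Lemma 5.1.** Define

$$r(v)=\int_v^\infty\frac{w(x)}{x}\,dx\quad(v>0),\qquad r(v)=\int_{-\infty}^v\frac{w(x)}{|x|}\,dx\quad(v<0).$$

By Fubini's theorem $r$ is integrable, $\int r=\int w$, and $\langle w,\psi\rangle=\int\psi'r$ for every Lipschitz $\psi$.

Let $u(t)=\int K(v-t)r(v)\,dv$. Under Assumption 4), $K$ is bounded and Lipschitz and vanishes at infinity. Thus $u$ is differentiable and vanishes at infinity. Since $\int u=\int r>0$, it attains its maximum at some $t$, and there

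$$\int K'(v-t)\,r(v)\,dv=0. \tag{6.7}$$

For $c\in(0,1)$, Assumption 5) says that $Z/c$ has the law of $Z+Z_c/c$. Therefore

$$\int cK(c(v-t))\,r(v)\,dv=\mathbb E\,u(t+Z_c/c)\le u(t).$$

As $c\uparrow1$, the quotient $[K(z)-cK(cz)]/(1-c)$ converges almost everywhere to $H(z)=K(z)+zK'(z)$. It is bounded by the essential supremum of $|H|$, which is finite. Dominated convergence gives

$$\int H(v-t)\,r(v)\,dv\ge0. \tag{6.8}$$

The function $\psi(x)=(x-m)K(x-t)$ is Lipschitz, with derivative $H(x-t)+(t-m)K'(x-t)$. The result follows from (6.7) and (6.8). $\square$

**Proof of Proposition 5.2.** Assumptions 4) and 5) are preserved by rescaling, so take $h=1$. Translate $X$ so that $\mathbb EX=0$. Write

$$K_t(x)=K(x-t),\qquad P_t=\int K_tf,\qquad m_t=\mathbb E_tX,\qquad y_t=\mathbb E_t\mu(X),$$

and let $\psi_t(x)=(x-m_t)K_t(x)$. Note that $\int\psi_tf=0$.

a) Suppose that $\operatorname{Cov}(X,\mu(X))>0$, and let $w(x)=x\,[\mu(x)-\mathbb E\mu(X)]f(x)$. Then $\int w>0$ and $\langle w,\psi_t\rangle=P_t\operatorname{Cov}_t(X,\mu(X))$. By Lemma 5.1 some local slope is nonnegative. Apply this to $\mu(x)-cx$ for each $c$ below the global slope, and to $cx-\mu(x)$ for each $c$ above it.

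b) Since $\mu$ can be rescaled, it suffices to show that $\kappa(S)>1$ implies $\kappa_t\ge1$ for some $t$. The continuous function $P_tm_t$ has integral $\mathbb EX=0$, so $m_s=0$ for some $s$. Subtract a constant from $\mu$ so that $y_s=0$ as well. Define

$$w_0=(\mu^2-x^2)f,\qquad \gamma=\frac{\langle w_0,K_s\rangle}{K_s(0)},\qquad w=w_0+\gamma xf.$$

Then $\int w=\mathbb E\mu^2(X)-\mathbb EX^2\ge\operatorname{Var}\mu(X)-\sigma_X^2>0$. In view of Lemma 5.1, it is enough to prove that for every $t$

$$\langle w,\psi_t\rangle\le P_t\left[\operatorname{Var}_t\mu(X)-\operatorname{Var}_tX\right]. \tag{6.9}$$

Let

$$\widetilde K_t(x)=K_t(x)-\frac{K_t(0)}{K_s(0)}K_s(x),\qquad q_t(x)=\frac{m_t\widetilde K_t(x)}{x}.$$

The function $q_t$ is bounded, because $\widetilde K_t$ is Lipschitz and vanishes at 0. We have $\langle xf,\psi_t\rangle=m_tK_t(0)$ and $\langle w_0,\psi_t\rangle=\int K_tw_0-m_t\langle w_0,K_t\rangle$. By the choice of $\gamma$,

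$$\langle w,\psi_t\rangle=\int(K_t-q_t)(\mu^2-x^2)f. \tag{6.10}$$

Also, since $m_s=y_s=0$,

$$\int x\widetilde K_tf=P_tm_t,\qquad\int\mu\widetilde K_tf=P_ty_t. \tag{6.11}$$

By log-concavity $K_t/K_s$ is monotone, so $x\widetilde K_t(x)$ does not change sign. By (6.11), $m_t$ has that same sign or is zero. Hence $q_t\ge0$. Again by (6.11),

$$\int q_tx^2f=P_tm_t^2,\qquad\int q_tx\mu f=P_tm_ty_t.$$

If $m_t\ne0$, the Cauchy–Schwarz inequality gives $\int q_t\mu^2f\ge P_ty_t^2$. If $m_t=0$, the first identity in (6.11) forces $\widetilde K_tf=0$ almost everywhere. Then $y_t=0$, and the same inequality holds. Substitution in (6.10) yields

$$\langle w,\psi_t\rangle\le P_t\left[\mathbb E_t\mu^2(X)-\mathbb E_tX^2-y_t^2+m_t^2\right],$$

which is (6.9). The statements about $\theta_h$ and $\eta_h^2$ follow from b) and (2.2). $\square$
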